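# Sharp Minimax Goodness-of-Fit Testing over General Ellipsoids in Random Design Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is observed with Gaussian noise at $n$ independent random points. A simple hypothesis is tested against alternatives that lie in an ellipsoid, at $L_2$-distance at least $r_n$. Ingster and Sapatinas (2009) showed that the minimax error probabilities behave as in the white noise model. They required the effective dimension to be $o(n)$ and to grow regularly, the basis to satisfy an addition formula, and the ellipsoid to be bounded in $L_p$ for some $p>4$.

We remove all conditions on the size and growth of the effective dimension. We also relax the $L_p$ bound to a weak-$L_4$ condition, which is necessary for ellipsoids that are stable under thresholding. The asymptotics remain Gaussian, but the white noise quantity $u_n^2$ must be replaced by $u_n^2+nr_n^4/2$. For uniformly bounded ellipsoids, no condition on the basis or on the design law is needed.

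For the Sloan–Woźniakowski norm we find the exact range of parameters in which these asymptotics hold. In part of that range, testing is polynomially easier than in white noise. The case of unknown variance is also treated.

## 1. Introduction

Let $(\Delta,\mu)$ be a probability space, for instance $[0,1]^d$, $1\le d\le\infty$, with the uniform law. The data are
$$x_i=f(t_i)+\tau\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
The points $t_i$ are iid with the known law $\mu$, and the $\xi_i$ are iid $\mathcal N(0,1)$ and independent of the design. Outside Section 7.1, $\tau$ is known and equal to 1. After subtracting the hypothesised function, the goodness-of-fit problem reads
$$H_0:\ f=0\qquad\text{against}\qquad H_1:\ f\in\mathcal F,\ \|f\|\ge r_n, \tag{1.2}$$
where $\mathcal F$ is an ellipsoid in $L_2(\mu)$ and $r_n\to0$.

In the white noise model with noise level $n^{-1/2}$, the minimax sum of the error probabilities is, under regularity conditions, $2\Phi(-u_n/2)+o(1)$. Here $u_n$ is the value of an extremal problem (Ermakov [5], Ingster [8], Ingster and Suslina [10]).

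Ingster and Sapatinas [9, Theorem 2] proved the same formula for (1.1) under six conditions. Three are compactness (A1), an addition formula for the basis (A2), and an $L_p$ bound with $p>4$ (A3); they are recalled in Section 2. The others require the effective dimension $N$ to be $o(n)$ (B1) and to have a doubling property (B2), and $u_n$ to be stable under rescaling of $r_n$ (C1).

Comminges and Dalalyan [4] extended this theory to hypotheses defined by quadratic functionals, and replaced (A2) by an inequality. They keep an $L_p$ bound and a regularity condition, and their lower bound requires $N\log N=o(n)$. For kernel classes, rates of testing have been obtained assuming uniformly bounded eigenfunctions; see [13] and the recent paper [15].

Results on rates show that the picture changes when $N$ exceeds $n$. The rate $n^{-1/4}$ appears for rough alternatives in [1] and [7], and the role of $L_4$ is discussed in [6]. For linear regression with $p$ covariates, Ingster, Tsybakov and Verzelen [11] obtained the rate $\min(p^{1/4}n^{-1/2},n^{-1/4})$ against dense alternatives. They run a $U$-test and a test based on $\sum x_i^2$ side by side.

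The aim of this paper is to prove that the minimax total error equals
$$2\Phi(-\bar u_n/2)+o(1),\qquad \bar u_n^2=u_n^2+\tfrac12nr_n^4, \tag{1.3}$$
together with the Neyman–Pearson analogue, in the following generality.

* Formula (1.3) holds under (A1), (A2) and a weak-$L_4$ version of (A3). Conditions (B1), (B2) and (C1) are dropped. Under (B1) the new term is negligible and the formula of [9] is recovered.
* If $\mathcal F$ is uniformly bounded, (A2) is dropped as well. This covers the unit ball of every bounded kernel of infinite rank, under every design law.
* For the Sloan–Woźniakowski norm with parameters $\sigma,s>0$, the conditions of [9] were verified for $\min(\sigma,s)>1/2$, and the range $\min(\sigma,s)>1/4$ was left open. We show that (1.3) holds if and only if $\sigma>1/4$, whatever $s$ is.

The extremal problem and the Gaussian priors come from [5], [8], [10], and the $U$-statistic comes from [9]. We combine it linearly with $\sum x_i^2$, because in general neither statistic is sharp alone. The lower bound in [9] compares an $N\times N$ correlation matrix with the identity, which requires $N=o(n)$. We work with the $n\times n$ covariance matrix of the responses and split off its diagonal, as is customary for random kernel matrices [12]. The off-diagonal part produces $u_n^2$ and the diagonal produces $nr_n^4/2$. Conditions (B2) and (C1) are avoided by an additive perturbation of the prior.

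## 2. Preliminaries and assumptions

### 2.1 Minimax goodness-of-fit testing

We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$ and $\|\cdot\|=\|\cdot\|_2$. Integrals over $\Delta$ are taken with respect to $\mu$. Put $\mathcal F(r)=\{f\in\mathcal F:\|f\|\ge r\}$. For a randomized test $\psi$, let
$$\alpha(\psi)=E_0\psi,\qquad \beta(\mathcal F,r_n,\psi)=\sup_{f\in\mathcal F(r_n)}E_f(1-\psi).$$
For fixed $\alpha\in(0,1)$, the two minimax risks are
$$\beta(\mathcal F,r_n,\alpha)=\inf_{\alpha(\psi)\le\alpha}\beta(\mathcal F,r_n,\psi),\qquad \gamma(\mathcal F,r_n)=\inf_\psi\{\alpha(\psi)+\beta(\mathcal F,r_n,\psi)\}.$$
A sequence $r_n^*$ is a *separation rate* if $\gamma(\mathcal F,r_n)\to1$ when $r_n/r_n^*\to0$, and $\gamma(\mathcal F,r_n)\to0$ when $r_n/r_n^*\to\infty$. The standard normal distribution function is $\Phi$, and $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$.

### 2.2 Assumptions

Let $\{\phi_l\}_{l\in\mathcal L}$ be a countably infinite orthonormal system in $L_2(\mu)$, let $c_l\ge0$, and let
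$$\mathcal F=\Big\{f=\sum_l\theta_l\phi_l:\ \sum_lc_l^2\theta_l^2\le1\Big\}.$$
These objects do not depend on $n$. Put
$$N(C)=\#\{l:c_l<C\},\qquad M(C)=\Big\|\sum_{c_l<C}\phi_l^2\Big\|_\infty\ge N(C).$$
The first three conditions below are those of [9].

**(A1)** $N(C)<\infty$ for all $C$.

**(A2)** $\sum_{c_l<C}\phi_l^2=N(C)$ almost everywhere, for all $C$.

**(A3)** $\sup_{f\in\mathcal F}\|f\|_p<\infty$ for some $p>4$.

**(A3w)** $y^4\sup_{f\in\mathcal F}\mu(|f|>y)\to0$ as $y\to\infty$.

Condition (A3) implies (A3w) by Markov's inequality. *We assume (A1) throughout.* Our results hold in each of the following four settings.

**(S1)** (A2) and (A3w) hold.

**(S2)** $\sup_{f\in\mathcal F}\|f\|_\infty<\infty$.

**(S3)** As $C\to\infty$, $M(C)=o(C^2N(C)^{1/2})$, and either $M(C)=O(N(C))$ or $N(C)\asymp C^\nu$ for some $\nu>0$.

**(S4)** The $\phi_l$ are independent and centered under $\mu$, and $\sup_l\|\phi_l\|_4<\infty$.

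When $M(C)=O(N(C))$, setting (S3) asks only that $N(C)=o(C^4)$. At the balance point $C^4N(C)\asymp n^2$ this means $N=o(n)$. For such bases, $N=o(n^{2/3})$ is required in [9, Section 7.5] and $N\log N=o(n)$ in [4].

## 3. Rate optimality

Define the white noise separation rate $\rho_n$ (see [1]) by
$$\rho_n^2=\inf_{C>0}\max\{C^{-2},\,N(C)^{1/2}/n\}.$$

**Theorem 1.** *In each of the settings (S1)–(S4), $r_n^*=\min(\rho_n,n^{-1/4})$ is a separation rate.*

This is deduced from the sharp asymptotics at the end of the next section.

## 4. Sharp optimality

### 4.1 Extremal problem

Call a collection $b=\{b_l\}$ *admissible* if $b_l\ge0$, $\sum b_l\ge r_n^2$ and $\sum c_l^2b_l\le1$. Set
$$u_n^2=\frac{n^2}{2}\inf\Big\{\sum_lb_l^2:\ b\text{ admissible}\Big\}.$$
This is the extremal problem of [9], in the variables $b_l=v_l^2/n$. Its solution is classical. We include the proof to show that only (A1) is used.

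**Lemma 4.1.** *Let $r_n\to0$. For large $n$ there are $z=z_n>0$ and $C_n\ge1/r_n$ such that*
$$a_l=\frac zn\Big(1-\frac{c_l^2}{C_n^2}\Big)_+\quad\text{satisfies}\quad \sum a_l=r_n^2,\qquad\sum c_l^2a_l=1.$$
*For every admissible $b$,*
$$n^2\sum a_lb_l\ \ge\ n^2\sum a_l^2=nz(r_n^2-C_n^{-2})=2u_n^2. \tag{4.1}$$
*Moreover, for every $C$ with $N(C)\ge1$,*
$$z\le\frac{2u_n}{N(C_n/2)^{1/2}}=o(u_n),\qquad \frac{n(r_n^2-C^{-2})}{\sqrt{2N(C)}}\le u_n\le\frac{nr_n^2}{\sqrt{2N(1/r_n)}}. \tag{4.2}$$

**Proof.** For $C>\min c_l$, consider the average of the $c_l^2$ with weights $(1-c_l^2/C^2)_+$. It is continuous in $C$ and at most $C^2$. It tends to infinity, because the total weight does while each set $\{l:c_l\le R\}$ has bounded weight. So for large $n$ it equals $r_n^{-2}$ at some $C_n\ge1/r_n$. Choose $z$ so that $\sum a_l=r_n^2$.

For admissible $b$,
$$\sum a_lb_l\ge\frac zn\sum\Big(1-\frac{c_l^2}{C_n^2}\Big)b_l\ge\frac zn(r_n^2-C_n^{-2}),$$
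with equality for $b=a$. The Cauchy–Schwarz inequality then shows that $a$ is a minimizer, which proves (4.1).

The bound on $z$ follows from $2u_n^2\ge(3/4)^2z^2N(C_n/2)$. Every admissible $b$ has $\sum_{c_l<C}b_l\ge r_n^2-C^{-2}$, which gives the lower bound on $u_n$. For the upper bound, spread the mass $r_n^2$ evenly over $\{l:c_l<1/r_n\}$. ∎

Taking $C=2/r_n$ in (4.2) gives
$$N(C)=o(C^4)\ \text{ and }\ u_n=O(1)\quad\Longrightarrow\quad nr_n^4\to0. \tag{4.3}$$

### 4.2 Sharp asymptotics

To treat known and unknown variance together we use a switch $\chi$. *For known variance $\chi=1$.* The value $\chi=0$ serves only for Theorem 3. Define
$$K(s,t)=\sum_la_l\phi_l(s)\phi_l(t),\qquad \bar u_n^2=u_n^2+\tfrac12\chi\,nr_n^4,$$
$$T_n=\sum_{i<j}x_ix_jK(t_i,t_j)+\frac{\chi r_n^2}{2}\sum_{i=1}^n(x_i^2-1).$$
The test $\psi_n^H$ rejects $H_0$ when
$$T_n>H\bar u_n\qquad\text{or}\qquad\max_i|x_i|>2\sqrt{\log n}. \tag{4.4}$$

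**Theorem 2.** *Let $r_n\to0$ and $\bar u_n^2=u_n^2+nr_n^4/2$.*

*(1) [Lower bounds] Assume (A2), or one of (S2)–(S4). Then*
$$\beta(\mathcal F,r_n,\alpha)\ge\Phi(H^{(\alpha)}-\bar u_n)+o(1),\qquad\gamma(\mathcal F,r_n)\ge2\Phi(-\bar u_n/2)+o(1).$$

*(2) [Upper bounds] Assume one of (S1)–(S4). Then*
$$\beta(\mathcal F,r_n,\alpha)=\Phi(H^{(\alpha)}-\bar u_n)+o(1),\qquad\gamma(\mathcal F,r_n)=2\Phi(-\bar u_n/2)+o(1). \tag{4.5}$$
*If $\bar u_n\asymp1$, then for every bounded sequence $H=H_n$,*
$$\alpha(\psi_n^H)=1-\Phi(H)+o(1),\qquad\beta(\mathcal F,r_n,\psi_n^H)\le\Phi(H-\bar u_n)+o(1). \tag{4.6}$$

The proof is given in the appendices.

**Remark 4.1.** For $\bar u_n\asymp1$, the choices $H=H^{(\alpha)}$ and $H=\bar u_n/2$ give asymptotically minimax tests for the two criteria. By the Cauchy–Schwarz inequality, $nr_n^4/2\le u_n^2N(C_n)/n$. Hence condition (B1) of [9], namely $N(C_n)=o(n)$, gives $\bar u_n\sim u_n$, and Theorem 2 contains the risk formulas of [9, Theorem 2].

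**Corollary 1.** *Assume one of (S1)–(S4). Formula (4.5) with $u_n$ in place of $\bar u_n$ holds for all $r_n\to0$ if and only if $N(C)=o(C^4)$. This is always so under (S2) and (S3).*

**Proof.** Sufficiency follows from (4.3), on passing to subsequences along which $u_n$ is bounded or tends to infinity.

Conversely, suppose that $N(R_j)\ge cR_j^4$ with $c>0$ and $R_j\to\infty$. Take $n=\lceil R_j^4\rceil$ and $r_n=1/R_j$. Then $nr_n^4\to1$, and $u_n=O(1)$ by (4.2). So the two formulas differ.

Finally, $N(C)\le M(C)=O(C^2)$ under (S2), by (5.4) below. Under (S3), $N(C)\le M(C)=o(C^2N(C)^{1/2})$. ∎

**Proof of Theorem 1.** Note that $\rho_n\to0$; by monotonicity we may assume $r_n\to0$. If $r_n<\rho_n$, the definition of $\rho_n$ with $C=1/r_n$ gives $N(1/r_n)^{1/2}\ge n\rho_n^2$. Then $u_n\le r_n^2/\rho_n^2$ by (4.2).

Next choose $C$ with $\max\{C^{-2},N(C)^{1/2}/n\}\le2\rho_n^2$. Then (4.2) gives $u_n\ge(r_n^2-2\rho_n^2)/(2\sqrt2\rho_n^2)$.

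Thus $\bar u_n\to0$ when $r_n/r_n^*\to0$, and $\bar u_n\to\infty$ when $r_n/r_n^*\to\infty$. Now apply (4.5). ∎

## 5. The extremal kernel

Call a sequence $r_n\to0$ *critical* if $\bar u_n\asymp1$. By (4.1) and (4.2), $2u_n^2\le nzr_n^2$ and $z=o(u_n)$, so $\bar u_n=o(nr_n^2)$. Hence every critical sequence satisfies
$$z\to0,\qquad nr_n^2\to\infty,\qquad \chi\,nr_n^4=O(1). \tag{5.1}$$
Put $k(t)=K(t,t)$, so that $\int k=r_n^2$. For $g\in L_2(\mu)$ let
$$q(g)=\frac{n^2}2\sum_la_l\langle g,\phi_l\rangle^2,\qquad h(g)=q(g)+\frac{\chi nr_n^2}{2}\|g\|^2,\qquad D(g)=n^2\iint g^2(s)g^2(t)K^2(s,t).$$

The appendices use the settings (S1)–(S4) only through two properties of critical sequences. The lower bounds use only the first.

**(E1)** $n\|k-r_n^2\|^2\to0$.

**(E2)** If $f_n\in\mathcal F$, $\|f_n\|=r_n$ and $n\mu(A_n)=O(1)$, then
$$h(f_n1_{A_n})\to0,\qquad D\big(f_n1\{|f_n|\le3\sqrt{\log n}\}\big)\to0.$$

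**Proposition 1.** *Let $r_n$ be critical. Property (E1) holds under (A2) and under each of (S2)–(S4). Property (E2) holds under each of (S1)–(S4), where for $\chi=0$ condition (A3w) in (S1) is replaced by (A3).*

**Proof.** For bounded $g$, let $\Gamma(g)$ be the positive semidefinite matrix with entries $n\sqrt{a_ja_l}\int g^2\phi_j\phi_l$. Then
$$\|\Gamma(g)\|_{HS}^2=D(g),\qquad\operatorname{Tr}\Gamma(g)=n\int g^2k,\qquad\|\Gamma(g)\|_{op}\le z\|g\|_\infty^2. \tag{5.2}$$
Write $f=f_n$ and $A=A_n$. The Cauchy–Schwarz inequality on $A\times A$ gives $2q(f1_A)\le n\mu(A)D(f)^{1/2}$. Also, $D(g)$ is monotone in $|g|$. So (E2) follows from
$$D(f)\to0\qquad\text{and}\qquad\chi\,nr_n^2\|f1_A\|^2\to0. \tag{5.3}$$

We also use the fact that $a_l$ and $a_l^2$ are nonincreasing functions of $c_l$. They are therefore finite nonnegative combinations of indicators $1\{c_l<C\}$.

*Setting (S1).* By the last remark, (A2) gives $k\equiv r_n^2$ and $n^2\int K^2(s,t)\,\mu(dt)\equiv2u_n^2$. So (E1) holds and $|K|\le r_n^2$. From $2g^2(s)g^2(t)\le g^4(s)+g^4(t)$ we get $D(g)\le2u_n^2\|g\|_4^4$.

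If $\chi=0$ and (A3) holds, Hölder's inequality gives $\|f\|_4\to0$, and (5.3) follows.

Let $\chi=1$, so that $r_n^2=O(n^{-1/2})$. The second quantity in (E2) is at most $18u_n^2r_n^2\log n\to0$. The first satisfies
$$h(f1_A)\le\tfrac12(n\mu(A)+1)\,nr_n^2\|f1_A\|^2=O\big(\sqrt n\,\|f1_A\|^2\big).$$
By (A3w), as $y\to\infty$ and uniformly over $\mathcal F$,
$$\|f1_A\|^2\le y^2\mu(A)+\int_y^\infty2v\,\mu(|f|>v)\,dv=y^2\mu(A)+o(y^{-2}).$$
With $y=\delta n^{1/4}$ this gives $\sqrt n\|f1_A\|^2\le O(\delta^2)+o(1)$. Since $\delta>0$ is arbitrary, (E2) holds.

*Setting (S2).* Let $B=\sup_{f\in\mathcal F}\|f\|_\infty^2$; all $c_l$ are then positive. Take the supremum of $f^2(t)$ over the countably many $f\in\mathcal F$ with finitely many nonzero coefficients, all rational. This gives $\sum c_l^{-2}\phi_l^2\le B$ almost everywhere, and so
$$\sum_{c_l\le C}\phi_l^2\le BC^2. \tag{5.4}$$
Order each pair of indices by the size of the coefficients, and use $na_j\le z$:
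$$n\|k\|^2\le2n\sum_la_l\int\phi_l^2\sum_{j:\,c_j\le c_l}a_j\phi_j^2\le2Bz\sum_lc_l^2a_l=2Bz\to0.$$
As $r_n^2\le\|k\|$, we obtain $nr_n^4\to0$, property (E1), and the second part of (5.3).

By (5.2), $D(f)\le Bz\cdot n\int f^2k$. It remains to show that $n\int f^2k=O(1)$. If $C_n^2r_n^2\le2$, then (5.4) gives $n\int f^2k\le BzC_n^2r_n^2\le2Bz$. Otherwise (4.1) gives $nzr_n^2\le4u_n^2$, and
$$n\int f^2k\le n\sqrt B\,r_n\|k\|\le(2B^2nzr_n^2)^{1/2}\le\sqrt8\,Bu_n.$$

*Setting (S3).* Let $\eta_n=nr_n^2\|k\|_\infty$. Then $nr_n^4\le n\|k\|^2\le\eta_n$. Since $K^2(s,t)\le k(s)k(t)$, we also have $D(f)\le\eta_n^2$. So it suffices to prove that $\eta_n\to0$.

If $M(C)=O(N(C))$, then $\|k\|_\infty=O(r_n^2)$ and $N(C)=o(C^4)$, and (4.3) applies.

If $N(C)\asymp C^\nu$, fix $\delta>0$ such that $N(\delta C)\le N(C/2)/2$ for large $C$. The indices with $\delta C_n\le c_l<C_n/2$ give
$$r_n^{-2}=\frac{\sum c_l^2a_l}{\sum a_l}\ge\frac38\,\delta^2C_n^2\,\frac{N(C_n/2)}{N(C_n)}.$$
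Thus $C_nr_n=O(1)$. By (4.2), $\eta_n\le zr_n^2M(C_n)=o(C_n^2r_n^2)=o(1)$.

*Setting (S4).* Let $\kappa=\max(3,\sup_l\|\phi_l\|_4^4)$. By independence, $n\|k-r_n^2\|^2\le\kappa n\sum a_l^2=2\kappa u_n^2/n\to0$.

Expanding the fourth power gives $\|g\|_4^4\le\kappa\|g\|^4$ on the closed span of the $\phi_l$. Hence
$$\iint K^4\le\kappa\Big\|\sum a_l^2\phi_l^2\Big\|^2\le\kappa^2\Big(\sum a_l^2\Big)^2,\qquad D(f)\le n^2\|f\|_4^4\Big(\iint K^4\Big)^{1/2}\le2\kappa^2u_n^2r_n^4.$$
Also $\chi nr_n^2\|f1_A\|^2\le\chi nr_n^4\sqrt{\kappa\mu(A)}\to0$. This proves (5.3). ∎

## 6. Examples: rate and sharp asymptotics in various ellipsoids

The negative statements below rest on one observation. The laws $P_g$ and $P_0$ agree on the event that $g$ vanishes at all design points. Therefore
$$g\in\mathcal F(r_n)\quad\Longrightarrow\quad\gamma(\mathcal F,r_n)\ge(1-\mu(g\ne0))^n. \tag{6.1}$$

### 6.1 Bounded kernels

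Take a bounded measurable kernel whose reproducing kernel Hilbert space is separable. Suppose that its integral operator on $L_2(\mu)$ has infinitely many positive eigenvalues $\lambda_l$. The unit ball, viewed in $L_2(\mu)$, is the ellipsoid with $c_l=\lambda_l^{-1/2}$, and it satisfies (A1) and (S2). By Corollary 1,
$$\gamma(\mathcal F,r_n)=2\Phi(-u_n/2)+o(1).$$
Nothing is assumed about the eigenfunctions, the decay of the eigenvalues, or $\mu$.

In (S2), boundedness in $L_\infty$ cannot be replaced by boundedness in every $L_p$, $p<\infty$. On $[0,1]$, let
$$I_l=(2^{-l},2^{1-l}],\qquad\phi_l=2^{l/2}1_{I_l},\qquad c_l=2^{l/2}/l,\qquad l\ge1.$$
Every $f\in\mathcal F$ has $|f|\le l$ on $I_l$, so $\mathcal F$ is bounded in every $L_p$, $p<\infty$. Take $n=2^l$ and $r_n=l/\sqrt n$. Then $N(2/r_n)=O(l)$, so $u_n\to\infty$ by (4.2). Yet (6.1) with $g=l1_{I_l}$ gives $\liminf\gamma(\mathcal F,r_n)\ge1/e$.

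### 6.2 Ellipsoids stable under thresholding

Call $\mathcal F$ *stable under thresholding* if all $c_l>0$ and there is $L$ such that $(|f|-y)_+/L\in\mathcal F$ for all $f\in\mathcal F$ and $y>0$. This is the case when $\sum c_l^2\theta_l^2$ is equivalent to $\|f\|^2$ plus a Dirichlet form.

**Proposition 2.** *(1) Suppose that $g_j\in\mathcal F$, $0<\varepsilon_j=\mu(g_j\ne0)\to0$, and $\|g_j\|^4\ge c\varepsilon_j$ for some $c>0$. Then (4.5) fails for some $r_n\to0$.*

*(2) Let $\mathcal F$ satisfy (A2) and be stable under thresholding. Then (4.5) holds for all $r_n\to0$ if and only if (A3w) holds.*

**Proof.** (1) Fix $\delta>0$, and take $n=\lfloor\delta/\varepsilon_j\rfloor$ and $r_n^4=c\varepsilon_j$. Along this sequence, (6.1) gives $\liminf\gamma\ge e^{-\delta}$. Formula (4.5) would give $\limsup\gamma\le2\Phi(-\sqrt{c\delta/8})$, which is smaller than $e^{-\delta}$ for small $\delta$.

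(2) Sufficiency is part of Theorem 2. Suppose that (A3w) fails. Then there are $c>0$, $f_j\in\mathcal F$ and $y_j\to\infty$ with $y_j^4G_j(2y_j)\ge c$, where $G_j(y)=\mu(|f_j|>y)$.

Starting from $y=y_j$, halve $y$ as long as $G_j(y)>32G_j(2y)$. Each halving at least doubles $y^4G_j(2y)$. So at every stage
$$y^4\ge y^4G_j(2y)\ge c\,y_j/y.$$
The procedure therefore stops at some $y\ge(cy_j)^{1/5}$.

Put $g_j=(|f_j|-y)_+/L\in\mathcal F$. Since $\mathcal F$ is bounded in $L_2$, we have $\varepsilon_j=G_j(y)\to0$. Moreover, $L^4\|g_j\|^4\ge y^4G_j(2y)^2\ge c\varepsilon_j/32$. Now apply (1). ∎

### 6.3 Sloan–Woźniakowski norm

Let $\Delta=[0,1]^\infty$ with the uniform law. Let $\{\phi_m\}_{m\in\mathbb Z}$ be the real Fourier basis on $[0,1]$, where $\phi_m$ has frequency $|m|$. For finitely supported integer sequences $l$, put
$$\phi_l(t)=\prod_j\phi_{l_j}(t^j),\qquad c_l=\prod_{j:\,l_j\ne0}j^s|2\pi l_j|^\sigma,\qquad\sigma,s>0.$$
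Condition (A2) follows from $\sin^2+\cos^2=1$; see [9, Lemma 5.1]. For $\nu>1/\min(\sigma,s)$,
$$\sum_lc_l^{-\nu}=\prod_j\Big(1+j^{-s\nu}\sum_{m\ne0}|2\pi m|^{-\sigma\nu}\Big)<\infty,\qquad\text{so}\qquad N(C)=O(C^\nu). \tag{6.2}$$
The next lemma supplies the embedding that was missing in [9]. Its proof uses the tensorization argument of Bonami [3] and Beckner [2].

**Lemma 6.1.** *If $\sigma>1/4$ and $s>0$, then (A3) holds.*

**Proof.** Choose $p>4$ with $\sigma>1/2-1/p$. By the Hausdorff–Young and Hölder inequalities, there is $\kappa$ such that
$$\Big\|\sum_{m\ne0}\theta_m\phi_m\Big\|_p^2\le\kappa\sum_{m\ne0}|2\pi m|^{2\sigma}\theta_m^2.$$
For a constant $\theta_0$ and a centered $g$, one has $\|\theta_0+g\|_p^2\le\theta_0^2+(p-1)\|g\|_p^2$ (Rio [14]). Put $c_{j,0}=1$ and $c_{j,m}=j^s|2\pi m|^\sigma$ for $m\neq0$. Then
$$\Big\|\sum_m\theta_m\phi_m\Big\|_p^2\le\kappa_j\sum_mc_{j,m}^2\theta_m^2,\qquad\kappa_j=\max\{1,(p-1)\kappa j^{-2s}\}.$$
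Write a trigonometric polynomial in $d$ variables as $f=\sum_mf_m(t^1,\dots,t^{d-1})\phi_m(t^d)$. Apply the last inequality in $t^d$, and then the triangle inequality in $L_{p/2}$:
$$\|f\|_p^2\le\kappa_d\Big\|\sum_mc_{d,m}^2f_m^2\Big\|_{p/2}\le\kappa_d\sum_mc_{d,m}^2\|f_m\|_p^2.$$
By induction, $\|f\|_p^2\le(\prod_j\kappa_j)\sum c_l^2\theta_l^2$. The product is finite because $\kappa_j=1$ for large $j$. Fatou's lemma extends the bound to $\mathcal F$. ∎

**Corollary 2.** *(1) If $\min(\sigma,s)>1/4$, then (4.5) holds with $u_n$ in place of $\bar u_n$.*

*(2) If $s\le1/4<\sigma$, then $r_n^*=n^{-1/4}$ and*
$$\beta(\mathcal F,r_n,\alpha)=\Phi\big(H^{(\alpha)}-r_n^2\sqrt{n/2}\big)+o(1),\qquad\gamma(\mathcal F,r_n)=2\Phi\big(-r_n^2\sqrt{n/8}\big)+o(1).$$

*(3) If $\sigma\le1/4$, then (4.5) fails for some $r_n\to0$.*

**Proof.** Part (1) follows from Lemma 6.1, (6.2) and Corollary 1.

For (2), count the indices with exactly two nonzero entries, both equal to 1. The number of pairs $i<j$ with $ij<x$ is of order $x\log x$, so $N(C)/C^4\to\infty$. By (4.2), $u_n\to0$ whenever $nr_n^4=O(1)$. Lemma 6.1 and Theorem 2 give the claim.

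For (3), take a smooth nonzero $\varphi$ supported in $(0,1)$, and put $g(t)=\varepsilon^{\sigma-1/2}\varphi(t^1/\varepsilon)$. By Hölder's inequality, its coefficients satisfy
$$\sum c_l^2\theta_l^2\le\|g\|^2+\|g\|^{2-2\sigma}\|g'\|^{2\sigma}=O(1).$$
Also $\|g\|^4\asymp\varepsilon^{4\sigma}\ge\varepsilon$. So Proposition 2(1) applies to a fixed multiple of $g$ as $\varepsilon\to0$. ∎

For $s<1/4<\sigma$, the white noise rate is $n^{-2s/(4s+1)+o(1)}$ (see [9, Section 6.5]). Testing is then polynomially easier in regression than in white noise.

### 6.4 Linear regression with infinitely many covariates

Let $t=(t^1,t^2,\dots)$ have independent standardized coordinates with bounded fourth moments, and let $\phi_l(t)=t^l$. Then (S4) holds, and so (4.5) is valid for every sequence $c_l\to\infty$.

For $c_l=l^s$, replacing the sums in Lemma 4.1 by integrals gives the classical relation
$$u_n^2\sim(1+2s)(1+4s)^{-1-1/(2s)}n^2r_n^{4+1/s}.$$
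At $s=1/4$ both terms of $\bar u_n^2$ contribute:
$$\bar u_n^2\sim\tfrac3{16}(nr_n^4)^2+\tfrac12nr_n^4.$$

## 7. Some general remarks

### 7.1 Unknown variance

Suppose that $\tau$ is only known to lie in $[\tau_0,1]$, where $0<\tau_0<1$; other intervals reduce to this one by scaling. Both error probabilities are now maximized over $\tau$ as well. Take $\chi=0$, and replace the threshold $H\bar u_n$ in (4.4) by $\hat\tau^2Hu_n$, where $\hat\tau^2=\min(1,n^{-1}\sum x_i^2)$.

**Theorem 3.** *For unknown $\tau\in[\tau_0,1]$, Theorem 2 holds with $\bar u_n=u_n$, provided that (A3w) in (S1) is replaced by (A3).*

So for unknown variance the white noise formula is correct however large the effective dimension is. It is noted in [9, Section 7.2] that, under the conditions of that paper, not knowing the variance costs nothing. In the settings of Theorem 3, Corollary 1 shows that this is so exactly when $N(C)=o(C^4)$.

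### 7.2 Scope of the results

Condition (A2) in (S1) cannot be relaxed to $M(C)=O(N(C))$ without changing the formula. Let $\mu(A)=1/2$, let $\epsilon_l$ be iid symmetric signs independent of $A$, and take $\phi_l=\sqrt2\,1_A\epsilon_l$ and $c_l=l^{1/8}$. Then (A3) holds by Khintchine's inequality. The observations in $A$ form the model of Section 6.4, with about $n/2$ points and radius $\sqrt2r_n$. The term $nr_n^4/2$ is therefore doubled.

As in [9], the tests are not adaptive and the design law is known. We do not determine the risks in the cases where (4.5) fails.

## 8. Appendix 1: proof of lower bounds

Both appendices treat Theorem 2 ($\chi=1$) and Theorem 3 ($\chi=0$) together.

### 8.1 Reduction to critical sequences

We have $u_n=nw(r_n)$ for a nondecreasing function $w$ that does not depend on $n$. By (4.2), $w$ is positive and finite near zero, and $w(0+)=0$. It is continuous there, because $w^2$ is a convex function of $r^2$. So for every $v\in(0,\infty)$ there is a sequence $r_n(v)\to0$ for which $\bar u_n=v$ for large $n$.

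The minimax risks are nonincreasing in $r_n$, and $0\le\beta\le1-\alpha$, $0\le\gamma\le1$. The cases $\bar u_n\to0$ and $\bar u_n\to\infty$ thus follow by comparison with $r_n(v)$, letting $v\to0$ or $v\to\infty$. Passing to subsequences, we assume from now on that
$$\bar u_n\to v\in(0,\infty).$$
Then (5.1) holds, and (E1) holds by Proposition 1.

### 8.2 Kernel matrices

For a finitely supported nonnegative collection $b=b^{(n)}$, put $K_b(s,t)=\sum b_l\phi_l(s)\phi_l(t)$ and $k_b(t)=K_b(t,t)$. Let $W_b$ be the $n\times n$ matrix with entries $K_b(t_i,t_j)1\{i\ne j\}$. Consider the conditions
$$n\max_lb_l\to0,\qquad n^2\sum b_l^2=2u_n^2+o(1),\qquad n\|k_b-r_n^2\|^2\to0. \tag{8.1}$$
They hold for $b=a$.

**Lemma 8.1.** *Under (8.1), $\|W_b\|_{op}\to0$ and $\|W_b\|_{HS}^2-2u_n^2\to0$ in probability.*

**Proof.** Put
$$\bar z=n\max b_l,\qquad\delta=k_b-r_n^2,\qquad\varepsilon=\sqrt n\|\delta\|,$$
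$$m(s)=n^2\int K_b^2(s,t)\mu(dt)=n^2\sum b_l^2\phi_l^2(s).$$
Then $\int m=O(1)$ and $m\le n\bar zk_b$. Define
$$X=n^2\iint K_b^4,\qquad Y=\|m\|^2/n.$$
Both are finite, since $k_b\in L_2$ and $K_b^2(s,t)\le k_b(s)k_b(t)$.

First,
$$Y\le\bar z\int mk_b\le\bar z\Big(r_n^2\int m+\varepsilon\sqrt Y\Big),$$
so $Y\to0$. Next,
$$X\le n^2\iint K_b^2(s,t)\,(r_n^2+\delta(s))(r_n^2+\delta(t))\le r_n^4\int m+2r_n^2\varepsilon\sqrt Y+\varepsilon^2\sqrt X,$$
so $X\to0$.

The sum $\|W_b\|_{HS}^2=\sum_{i\ne j}K_b^2(t_i,t_j)$ has mean $n(n-1)\sum b_l^2=2u_n^2+o(1)$. Terms with disjoint pairs of indices are independent, so its variance is at most $2X+4Y\to0$.

Finally, expand $\operatorname{Tr}W_b^4$ over cycles $(i_1,i_2,i_3,i_4)$ in which neighbouring indices differ. The contributions to the expectation are as follows.

* Cycles with four distinct indices contribute at most $n^4\sum b_l^4\le\bar z^2\int m$.
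* Cycles with exactly one of the coincidences $i_1=i_3$, $i_2=i_4$ contribute at most $2Y$.
* Cycles with both coincidences contribute at most $X$.

Hence $E\|W_b\|_{op}^4\le E\operatorname{Tr}W_b^4\to0$. ∎

**Lemma 8.2.** *Let $S=S_n$ be symmetric random $n\times n$ matrices, independent of $\xi=(\xi_1,\dots,\xi_n)'$. Suppose that $\|S\|_{op}\to0$ and $\|S\|_{HS}^2\to2v^2$ in probability. Then*
$$Q=\tfrac12(\xi'S\xi-\operatorname{Tr}S)\Rightarrow\mathcal N(0,v^2).$$
*If $I+S$ is positive definite, then also*
$$\log\frac{d\mathcal N(0,I+S)}{d\mathcal N(0,I)}(\xi)=Q-\frac{v^2}2+o_P(1).$$

**Proof.** Condition on $S$, and let $\lambda_i$ be its eigenvalues. Then $Q=\frac12\sum\lambda_i(\zeta_i^2-1)$ with iid standard normal $\zeta_i$, and Lyapunov's theorem applies. The log-likelihood ratio equals
$$Q-\frac12\sum\frac{\lambda_i^2}{1+\lambda_i}(\zeta_i^2-1)+\frac12\sum\Big(\frac{\lambda_i}{1+\lambda_i}-\log(1+\lambda_i)\Big).$$
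The conditional variance of the middle term tends to zero in probability. The last term is $-\frac14(1+o_P(1))\sum\lambda_i^2$. ∎

### 8.3 Priors

Let $\pi_b$ be the law of $f=\sum\theta_l\phi_l$ with independent $\theta_l\sim\mathcal N(0,b_l)$. The usual way to make such a prior concentrate on $\mathcal F(r_n)$ is to change the two constraints by factors $1\pm\delta$, which calls for (C1). We move a mass of order $1/n$ instead.

**Lemma 8.3.** *For every fixed $L>0$ there is $b$ that satisfies (8.1) and*
$$\pi_b\big(f\notin\mathcal F(r_n)\big)\le20v^2/L^2+o(1).$$

**Proof.** List the indices with $a_l>0$ in order of decreasing $c_l$. Let $\mathcal R$ be the shortest initial segment with $\sum_{\mathcal R}a_l\ge L/n$. It exists for large $n$ by (5.1), and $\sum_{\mathcal R}a_l\le(L+z)/n$. Put $c_*=\min_{\mathcal R}c_l$.

The remaining indices of the list have $c_l\le c_*$. There are at least $(nr_n^2-L-z)/z\to\infty$ of them, so $c_*\to\infty$ by (A1).

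Each $\phi_l$ lies in $L_4$, since $a_l>0$ and $a_l\phi_l^2\le k\in L_2$ for large $n$. We can therefore choose sets $\mathcal J$ of $J=J_n\to\infty$ indices such that
$$c_l^2\le c_*^2/6,\qquad\|\phi_l\|_4^4\le\sqrt n\qquad(l\in\mathcal J).$$
Define
$$b_l=a_l1\{l\notin\mathcal R\}+\frac{3L}{nJ}1\{l\in\mathcal J\}.$$
Then $n\max b_l\le z+3L/J\to0$ and
$$n^2\sum(b_l-a_l)^2\le2z(L+z)+18L^2/J\to0.$$
This gives the first two parts of (8.1).

For the third, write $k_b=k-k_-+k_+$, where $k_-=\sum_{\mathcal R}a_l\phi_l^2$ and $k_+=\frac{3L}{nJ}\sum_{\mathcal J}\phi_l^2$. We have $n\|k_+\|^2\le9L^2n^{-1/2}$. Since $0\le k_-\le k$,
$$n\|k_-\|^2\le n\int k_-k\le(L+z)r_n^2+\sqrt n\|k_-\|\cdot\sqrt n\|k-r_n^2\|.$$
By (E1), $n\|k_-\|^2\to0$, and (8.1) follows.

For large $n$,
$$\sum b_l\ge r_n^2+\frac Ln,\qquad\sum c_l^2b_l\le1-\frac{c_*^2L}{n}+\frac{c_*^2L}{2n}=1-\frac{c_*^2L}{2n}.$$
Under $\pi_b$, the variance of $\sum\theta_l^2$ is $2\sum b_l^2\le(4v^2+o(1))/n^2$. The variance of $\sum c_l^2\theta_l^2$ is at most $c_*^4$ times this. By Chebyshev's inequality, the two constraints fail with probabilities at most $4v^2/L^2+o(1)$ and $16v^2/L^2+o(1)$. ∎

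### 8.4 Bayesian likelihood ratio

Under the null hypothesis take $\tau=1$. Under the alternative draw $f$ from the prior of Lemma 8.3, and take $\tau^2=1-(1-\chi)r_n^2$. For $\chi=0$ this value is allowed for large $n$. Matching the variances in this way is a known device; see [11], [16].

Given the design, the responses have the law $\mathcal N(0,I+S)$ under the mixture, where
$$S=W_b+\chi r_n^2I+V,\qquad V=\operatorname{diag}\big(k_b(t_i)-r_n^2\big).$$
By (8.1), $E\|V\|_{HS}^2\to0$. Since $W_b$ has zero diagonal, Lemma 8.1 gives
$$\|S\|_{op}=o_P(1),\qquad\|S\|_{HS}^2=2u_n^2+\chi nr_n^4+o_P(1)=2v^2+o_P(1).$$
By Lemma 8.2, the likelihood ratio $\Lambda_n$ of the mixture converges in $P_0$-law to $\Lambda=e^{v\zeta-v^2/2}$, where $\zeta\sim\mathcal N(0,1)$.

For every test $\psi$ and every $c>0$,
$$c\,\alpha(\psi)+\beta(\mathcal F,r_n,\psi)+\pi_b(f\notin\mathcal F(r_n))\ge E_0\min(c,\Lambda_n)\to E\min(c,\Lambda).$$
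For $c=1$ the limit is $2\Phi(-v/2)$. For $c=\exp(vH^{(\alpha)}-v^2/2)$ it is $c\alpha+\Phi(H^{(\alpha)}-v)$. Letting $n\to\infty$ and then $L\to\infty$ proves the lower bounds of Theorems 2 and 3. ∎

## 9. Appendix 2: proof of upper bounds

We still assume $\bar u_n\to v\in(0,\infty)$, and now use both (E1) and (E2). It suffices to prove (4.6). Indeed, (4.5) then follows by taking $H=\bar u_n/2$, and $H=H^{(\alpha)}+\delta$ with $\delta>0$ arbitrarily small. For $\chi=1$, put $\tau=\hat\tau=1$. For $\chi=0$, let $\tau=\tau_n\in[\tau_0,1]$ be arbitrary.

### 9.1 Type I error

Let $S=W_a+\chi r_n^2I$ and $Q=\frac12(\xi'S\xi-\operatorname{Tr}S)$. Lemmas 8.1 and 8.2 give
$$Q/\bar u_n\Rightarrow\mathcal N(0,1). \tag{9.1}$$
Under $H_0$ we have $T_n=\tau^2Q$ and $\hat\tau^2=\tau^2+o_P(1)$. The second event in (4.4) has probability at most $2/n$. This proves the first part of (4.6).

### 9.2 Minimax type II error

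Take any sequence $f_n\in\mathcal F(r_n)$. Write $f_n=\lambda_n\bar f_n$, where $\lambda_n\ge1$, $\bar f_n\in\mathcal F$ and $\|\bar f_n\|=r_n$. The squared coefficients of $\bar f_n$ form an admissible collection, so (4.1) gives
$$h(\bar f_n)\ge\bar u_n^2. \tag{9.2}$$

*Removing large values.* Let $A_n=\{|f_n|>3\sqrt{\log n}\}$. Given a design with a point in $A_n$, the test accepts with probability at most $2\Phi(-\sqrt{\log n})$. So the type II error tends to zero if $n\mu(A_n)\to\infty$. Passing to a subsequence, we may assume that $n\mu(A_n)=O(1)$.

Put $g=f_n1_{A_n^c}$. When no design point lies in $A_n$, the functions $f_n$ and $g$ produce the same data. Hence
$$E_{f_n}(1-\psi_n^H)\le P_g(T_n\le\hat\tau^2H\bar u_n)+o(1). \tag{9.3}$$
The functional $h^{1/2}$ is a seminorm, and $|\bar f_n|\le3\sqrt{\log n}$ on $A_n^c$. So (9.2) and (E2) give
$$h(g)\ge\lambda_n^2(\bar u_n^2-o(1)),\qquad D(g)=o(\lambda_n^4). \tag{9.4}$$
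In particular, $h(g)$ is bounded away from zero and $D(g)=o(h(g)^2)$.

**Lemma 9.1.** *Under $P_g$, $T_n=\tau^2Q+h(g)(1+o_P(1))$.*

**Proof.** With $g_i=g(t_i)$ and $K_{ij}=K(t_i,t_j)$, we have $T_n=\tau^2Q+R_1+R_2+R_3$, where
$$R_1=\tau\sum_{i\ne j}\xi_ig_jK_{ij},\qquad R_2=\sum_{i<j}g_ig_jK_{ij},\qquad R_3=\chi r_n^2\sum_i\big(\xi_ig_i+\tfrac12g_i^2\big).$$
The mean of $R_1+R_2+R_3$ is $h(g)-q(g)/n\sim h(g)$. We show that each variance is $o(h(g)^2)$.

Put $Kg=\sum a_l\langle g,\phi_l\rangle\phi_l$. By (5.2) and $\|\Gamma(1)\|_{HS}^2=2u_n^2$,
$$ER_1^2\le n^2E(g_2^2K_{12}^2)+n^3\|Kg\|^2=\operatorname{Tr}\big(\Gamma(1)\Gamma(g)\big)+n^3\|Kg\|^2\le\sqrt{2u_n^2D(g)}+2zq(g).$$

Let $y$ be the vector with entries $y_l=n\sqrt{a_l}\langle g,\phi_l\rangle$, so that $|y|^2=2q(g)$. The variance formula for $U$-statistics gives
$$\operatorname{Var}R_2\le\tfrac12D(g)+n^3\int g^2(Kg)^2=\tfrac12D(g)+y'\Gamma(g)y\le\tfrac12D(g)+2q(g)\sqrt{D(g)}.$$

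Finally, $|g|\le3\sqrt{\log n}$ and $\|g\|\le\lambda_nr_n$, while $r_n^2=O(n^{-1/2})$ if $\chi=1$. So
$$\operatorname{Var}R_3\le\chi nr_n^4\big(\|g\|^2+\tfrac14\|g\|_4^4\big)=O(\lambda_n^2n^{-1/2}\log n).$$
By (9.4) and $q\le h$, all three bounds are $o(h(g)^2)$. Chebyshev's inequality completes the proof. ∎

Along a further subsequence, $h(g)$ either tends to infinity or stays bounded. In the first case the right side of (9.3) tends to zero, by Lemma 9.1 and (9.1).

In the second case $\lambda_n=O(1)$ by (9.4). Then $\|g\|\to0$, and so $\hat\tau^2=\tau^2+o_P(1)$. By Lemma 9.1, (9.1), (9.4) and $\tau\le1$,
$$P_g(T_n\le\hat\tau^2H\bar u_n)=\Phi\Big(H-\frac{h(g)}{\tau^2\bar u_n}\Big)+o(1)\le\Phi(H-\bar u_n)+o(1).$$
Since $f_n$ and $\tau_n$ were arbitrary, the second part of (4.6) follows. This completes the proofs of Theorems 2 and 3. ∎
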